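\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,framed}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}
\usepackage{hyperref}
\usepackage[nameinlink]{cleveref}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Optimal Random Projections with Least Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Skorski found the smallest variance and mean-squared error of a random embedding of $\mathbb{R}^m$ into $\mathbb{R}^n$, and attained them by projecting onto a uniformly random subspace. We ask how few matrices give exactly the same accuracy on every input. More than $(m+2)(m-n)/(2n)$ are always needed. We construct samplers with $(m+2)m/(2n)$ matrices for $n=2q$ and $m=2q^k$, where $q$ is a power of two and $k\geqslant2$, or $q$ is any prime power and $k=3$. In these dimensions we obtain the whole trade-off between randomness and variance. The samplers can have as few as $O(m^{3/2})$ matrices. To our knowledge they are the first tight $2$-fusion frames of size $m^{2-\Omega(1)}$. The main tool is an identity for Weyl operators indexed by an elliptic quadric.
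\end{abstract}

\section{Introduction}

\subsection{Background}

A Johnson--Lindenstrauss transform~\cite{JL} is a random $n\times m$ matrix $A$, with $n<m$, whose distortion
\begin{align}
E(x)\triangleq\|Ax\|^2-1
\end{align}
is small at each fixed unit vector $x$. Skorski~\cite{Sk} showed that the worst-case variance of an unbiased transform, and the worst-case mean-squared error (MSE) of any transform, are at least
\begin{align}\label{eq:opt}
\sigma_*^2=\frac{2(m-n)}{n(m+2)}\qquad\text{and}\qquad\mu_*=\frac{2(m-n)}{m(n+2)}
\end{align}
respectively.\footnote{The definition in~\cite{Sk} is printed with unsquared norms, but its formulas and proofs concern squared norms.} A scaled projection onto a uniformly random subspace attains these values at every $x$. So the accuracy cannot be improved. The randomness spent on it is much less understood:
\begin{itemize}
\item \textbf{The optimal sampler is continuous.} A uniform subspace has $n(m-n)$ real parameters, and all parties that compare embeddings must share them.
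\item \textbf{Derandomization ignores constants.} Short-seed constructions~\cite{AMS,KMN} aim at accuracy and seed length up to constant factors. This determines the number of matrices only up to a polynomial.
\item \textbf{Moment matching has a quadratic cost.} The natural exact method reproduces all second moments of the random projector. It needs at least $m(m+1)/2$ matrices, whatever $n$ is~\cite{BBC}.
\end{itemize}
This leads to the following problem.
\begin{framed}
\centering
Find the fewest matrices from which an embedding\\ of optimal accuracy can be drawn.
\end{framed}

\subsection{Related Work}

Finite optimal samplers turn out to be the \emph{tight $2$-fusion frames} of Bachoc and Ehler~\cite{BE}, with subspaces of equal dimension. That paper proves existence with $O(m^4)$ subspaces. It builds examples from Grassmannian designs, group orbits, projective designs and concatenation. Grassmannian designs of quadratic size arise from eigenspaces of Pauli operators~\cite{CHRSS,Ba}. Misawa~\cite{Mi} recently posed the explicit construction problem for general dimensions. He gave constructions for $n=2$, and size bounds for equi-chordal frames of planes.

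For $n=1,2,4$ one can use lines over the reals, complex numbers and quaternions. Complete sets of mutually unbiased bases then give about $m^2/(2n)$ subspaces~\cite{WF,CCKS,Ka,KR}, close to the absolute bound for projective designs~\cite{Ho}. This route ends with the division algebras. We know of no earlier family, for any choice of $n$, with $O(m^{2-c})$ subspaces for a fixed $c>0$.

Our construction uses classical partitions of quadrics~\cite{Dy}. They are examples of the $m$-systems of Shult and Thas~\cite{ST}.

\subsection{Contribution}

\begin{itemize}
\item \textbf{Randomness-Dependent Lower Bound.} A short argument bounds the variance of any unbiased sampler in terms of its number of matrices. It holds in all dimensions.
\item \textbf{Matching Construction.} This is the main result. We attain \eqref{eq:opt} exactly, with a number of matrices within a factor $m/(m-n)$ of the minimum. The count $m^2/(2n)$ thus persists far beyond $n=1,2,4$, up to $n=\sqrt{2m}$. Subfamilies of these matrices match the lower bound for smaller budgets.
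\item \textbf{Power Saving for All Powers of Two.} If $m$ and $n$ are powers of two and $n\geqslant m^{c}$, then $O_c(m^2/n^{1/4})$ matrices suffice.
\end{itemize}
The matching bounds hold for infinite families of dimensions. We do not determine the minimum for all pairs $(m,n)$.

\section{Results}

Fix $1\leqslant n<m$ and put $r=m/n$. A \emph{sampler} is a finitely supported distribution on real $n\times m$ matrices. Its \emph{size} is the size of the support. It is \emph{unbiased} if $\mathbf{E}[E(x)]=0$ for every unit $x$. Its MSE is $\max_{\|x\|=1}\mathbf{E}[E(x)^2]$, and for unbiased samplers we call this the \emph{variance}.

Let $N(m,n)$ be the least size of an unbiased sampler with variance $\sigma_*^2$. By \Cref{lem:optimal} below, it is also the least size of a sampler with MSE $\mu_*$, since the two kinds of samplers differ only by a scalar.

\subsection{Sharp Lower Bounds}

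\begin{theorem}[Variance under Limited Randomness]\label{thm:lower}
The variance $\sigma^2$ of an unbiased sampler of size $N$ satisfies
\begin{align}\label{eq:lower}
(N-1)\,\sigma^2\geqslant(r-1)^2.
\end{align}
In particular, $N(m,n)\geqslant1+\frac{(m+2)(m-n)}{2n}$.
\end{theorem}

\subsection{Matching Construction}

Call $(m,n)=(2q^k,2q)$ \emph{admissible} if $q\geqslant2$ is a power of two and $k\geqslant2$, or if $q$ is an odd prime power and $k=3$.

\begin{theorem}[Optimal Accuracy from Few Matrices]\label{thm:main}
Let $(m,n)$ be admissible and let $1\leqslant R\leqslant m/2+1$ be an integer. \Cref{alg:main} is an unbiased sampler, uniform on a list of $N=Rr$ matrices, with variance
\begin{align}\label{eq:upper}
\sigma^2=\frac{r(r-1)}{N}.
\end{align}
For $R=m/2+1$ this equals $\sigma_*^2$. Consequently
\begin{align}
\frac{(m+2)(m-n)}{2n}<N(m,n)\leqslant\frac{(m+2)m}{2n}.
\end{align}
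\end{theorem}

For each $R$, the variance \eqref{eq:upper} is within a factor $r/(r-1)$ of the bound \eqref{eq:lower}. So the best variance decreases like $m^2/(n^2N)$ until $N\approx m^2/(2n)$. From then on it equals $\sigma_*^2$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{admissible $(m,n)=(2d,2q)$ with $d=q^k$, and $R\leqslant d+1$.}
\KwOut{an embedding of $\mathbb{R}^m=\mathbb{C}^d$ into $\mathbb{R}^n=\mathbb{C}^q$.}
$U_0,\ldots,U_d\gets$ the subgroups of $\F_{d^2}$ from \Cref{lem:spread}\;
$t\gets$ a uniform element of $\{0,\ldots,R-1\}$\;
$P\gets$ a uniform choice among the $r$ projectors of $U_t$ from \Cref{lem:weyl}\;
$Y\gets$ a $d\times q$ matrix with orthonormal columns and $YY^*=P$\;
\Return $A=\sqrt r\,Y^*$, read as a real $n\times m$ matrix
\caption{JL Transform with Few Matrices.}
\label{alg:main}
\end{algorithm}
\medskip

A reweighting handles smaller data dimensions.

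\begin{corollary}[Smaller Data Dimensions]\label{cor:restrict}
Let $(m,n)$ be admissible, and let $m'$ be a multiple of $n$ with $n<m'\leqslant m$. Then $N(m',n)\leqslant(m+2)m/(2n)$. In particular, $N(m',n)=\Theta(m'^2/n)$ when $m'=\Omega(m)$.
\end{corollary}

Between the admissible pairs we keep part of the saving.

\begin{theorem}[All Powers of Two]\label{thm:dyadic}
Let $4\leqslant n<m$ be powers of two, and let $k=\lfloor2\log(m/2)/\log(n/2)\rfloor$. Then
\begin{align}
N(m,n)\leqslant12\cdot2^k\cdot\frac{m^{2+1/k}}{n}.
\end{align}
This is $O_c(m^2/n^{1/4})$ when $n\geqslant m^c$, and $O(m^{3/2})$ when $m/n$ is bounded.
\end{theorem}

All admissible pairs have $n\leqslant\sqrt{2m}$. The next statement shows what is at stake in going further.

\begin{proposition}[A Barrier at $\sqrt m$]\label{prop:hurwitz}
Suppose that a sampler picks uniformly one of $m/2+1$ orthogonal decompositions of $\mathbb{R}^m$ into $n$-dimensional blocks. It then projects onto a uniform block and scales by $\sqrt r$. If its variance is $\sigma_*^2$, then $\|y\|^2\|z\|^2$, for $y,z\in\mathbb{R}^m$, is a sum of at most $m^3/n^2$ squares of real bilinear forms.
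\end{proposition}

For $n\geqslant m^{1/2+c}$ this would be a power saving in Hurwitz's sums-of-squares problem. Such a saving is known over $\mathbb{C}$~\cite{Hr}, but to our knowledge not over $\mathbb{R}$.

\subsection{Numerical Comparison}

\Cref{tab} compares our samplers with the lower bound, and with the least size that moment matching could have.

\begin{table}[h]
\centering
\setlength{\tabcolsep}{7pt}
\begin{tabular}{rrrrr}
\toprule
$m$&$n$&necessary&this work&moment matching needs\\
\midrule
512&32&3\,856&4\,112&131\,328\\
2\,662&22&159\,841&161\,172&3\,544\,453\\
8\,192&32&1\,044\,736&1\,048\,832&33\,558\,528\\
8\,192&128&258\,112&262\,208&33\,558\,528\\
\bottomrule
\end{tabular}
\smallskip
\caption{Number of matrices in a sampler of exactly optimal accuracy.}
\label{tab}
\end{table}

\subsection{Techniques}

We first describe the equality case of \eqref{eq:opt}. Condition (ii) below is the definition of a tight $2$-fusion frame.

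\begin{lemma}[Optimal Samplers]\label{lem:optimal}
A sampler is unbiased with variance $\sigma_*^2$ if and only if the following hold with $\alpha=m/n$:
\begin{enumerate}
\item[(i)] every $A$ in the support has $A^TA=\alpha P$, with $P$ an orthogonal projector of rank $n$;
\item[(ii)] $\mathbf{E}\|Px\|^4$ is the same for all unit $x$.
\end{enumerate}
It has MSE $\mu_*$ if and only if they hold with $\alpha=(m+2)/(n+2)$.
\end{lemma}

(The second scale corrects the one printed in~\cite{Sk}. The value $\mu_*$ is unaffected.)

Our projectors come from Weyl operators. Let $V$ be a vector space of order $d^2$ over a prime field $\F_p$, with a nondegenerate alternating form $[\cdot,\cdot]$. Put $\zeta=\mathrm{e}^{2\pi i/p}$. A \emph{Weyl system} is a family of unitaries $(W_v)_{v\in V}$ on $\mathbb{C}^d$ such that
\begin{align}
W_0=I,\qquad W_uW_v\in\mathbb{C}\,W_{u+v},\qquad W_uW_v=\zeta^{[u,v]}W_vW_u.
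\end{align}
One always exists: in a symplectic basis of $V$, take $W_{(a,b)}e_z=\zeta^{b\cdot z}e_{z+a}$. A subgroup $U\subseteq V$ is \emph{isotropic} if the form vanishes on it. For unit $x\in\mathbb{C}^d$ define
\begin{align}
\phi_x(v)\triangleq|x^*W_vx|^2,\qquad D_U(x)\triangleq\sum_{u\in U\setminus\{0\}}\phi_x(u).
\end{align}
The following facts are standard; see~\cite{GNW} for (a) and~\cite{CHRSS} for the projectors in (b).

\begin{lemma}[Variance through Weyl Operators]\label{lem:weyl}
\begin{enumerate}
\item[(a)] $\phi_x(v)=\frac1d\sum_{u\in V}\zeta^{[v,u]}\phi_x(u)$. In particular, $\sum_u\phi_x(u)=d$.
\item[(b)] Let $U$ be isotropic of order $r$. The operators $W_u$, $u\in U$, have $r$ joint eigenspaces, each of dimension $d/r$. Projecting onto a uniform one and scaling by $\sqrt r$ is unbiased, and has variance $D_U(x)$ at $x$.
\end{enumerate}
\end{lemma}

Thus we need a few isotropic subgroups whose functions $D_U$ add up to a constant. By (a), it would suffice to cover all of $V$ evenly, but that costs about $d^2$ matrices. The key observation is that a quadric, which holds only about a $1/q$ fraction of $V$, does as well.

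Let $K=\F_q$ and $\psi(a)=\zeta^{\Tr_{K/\F_p}a}$. Let $V$ be a $K$-vector space of order $d^2$. Let $Q\colon V\to K$ be a quadratic form whose polar form $B(u,v)=Q(u+v)-Q(u)-Q(v)$ is nondegenerate, and let $J$ be an invertible $K$-linear map of $V$. We call $(V,Q,J)$ an \emph{elliptic space} if
\begin{enumerate}
\item[(E1)] $\sum_{v\in V}\psi(\lambda Q(v))=-d$ for every $\lambda\in K^*$;
\item[(E2)] $B(v,Jv)=0$ and $Q(Jv)=\gamma Q(v)$ for all $v$, with a fixed $\gamma\in K^*$.
\end{enumerate}
We then use the alternating form $[u,v]=\Tr_{K/\F_p}B(u,Jv)$, and write $S=\{v:Q(v)=0\}$. For even $q$, condition (E2) always holds with $J=I$.

\begin{lemma}[Quadric Identity]\label{lem:quadric}
For a Weyl system on an elliptic space and every unit $x\in\mathbb{C}^d$,
\begin{align}
\sum_{v\in S}\phi_x(v)=\frac dq.
\end{align}
\end{lemma}

If $x$ is a joint eigenvector of a maximal isotropic subgroup, the identity counts the points of $S$ in that subgroup. This special case is a known intersection property~\cite{ST}. What we need is that it holds for every $x$.

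It remains to cut the quadric into subgroups. These partitions are classical~\cite{Dy,ST}, and we include a proof.

\begin{lemma}[Partitioning the Quadric]\label{lem:spread}
Let $(2q^k,2q)$ be admissible, $d=q^k$, $F=\F_d$ and $V=\F_{d^2}$. Put $Q(v)=\Tr_{F/K}(v^{d+1})$. Then $(V,Q,J)$ is an elliptic space for a suitable $J$, with $J=I$ if $q$ is even. Moreover, $S$ is the union of $d+1$ isotropic $K$-subspaces $U_0,\ldots,U_d$ of order $d/q$, any two of which meet only in $0$.
\end{lemma}

\section{Proofs}

\subsection{Proof of \Cref{thm:lower}}

Let the sampler output $A_j$ with probability $w_j$. Let $a_j$ be the largest eigenvalue of $A_j^TA_j$, and $x_j$ a corresponding unit eigenvector. Since $A_j$ has rank at most $n$, we have $a_j\geqslant\tr(A_j^TA_j)/n$. Unbiasedness means $\sum_jw_jA_j^TA_j=I$. Therefore $\sum_jw_ja_j\geqslant r$.

The variable $E(x_j)$ has mean zero, so its covariance with the indicator of $\{A=A_j\}$ is $w_j(a_j-1)$. By Cauchy--Schwarz this is at most $\sigma\sqrt{w_j(1-w_j)}$. Summing over $j$ and using Cauchy--Schwarz again gives
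\begin{align}
r-1\leqslant\sum_jw_j(a_j-1)\leqslant\sigma\sum_j\sqrt{w_j(1-w_j)}\leqslant\sigma\sqrt{N-1}.
\end{align}
This proves \eqref{eq:lower}. For the second claim substitute $\sigma_*^2=2(r-1)/(m+2)$.\qed

\subsection{Proof of \Cref{thm:main}}

Here $d=m/2$ and $r=d/q$. Conditionally on $t$, \Cref{alg:main} is unbiased with variance $D_{U_t}(x)$ at $x$, by \Cref{lem:weyl}(b). The sets $U_t\setminus\{0\}$ partition $S\setminus\{0\}$, and $\phi_x(0)=1$. So \Cref{lem:quadric} gives
\begin{align}\label{eq:sum}
\sum_{t=0}^{d}D_{U_t}(x)=r-1\qquad\text{for every unit }x.
\end{align}
All terms are nonnegative. Hence the variance of the algorithm at $x$ is
\begin{align}
\frac1R\sum_{t=0}^{R-1}D_{U_t}(x)\leqslant\frac{r-1}{R}=\frac{r(r-1)}{N}.
\end{align}
Equality holds when $x$ is a joint eigenvector of $U_0$, because then $\phi_x=1$ on $U_0$. For $R=d+1$ the value is $2(r-1)/(m+2)=\sigma_*^2$, and $N=(d+1)r=(m+2)m/(2n)$. The lower bound on $N(m,n)$ is \Cref{thm:lower}.\qed

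\subsection{Proof of \Cref{cor:restrict}}

Put $\ell=m'/n$. Identify $\mathbb{R}^{m'}$ with the sum of $\ell$ joint eigenspaces of $U_0$. For a unit vector $x$ in this sum, with components $x_1,\ldots,x_\ell$, let $s=\sum_j\|x_j\|^4$. By \Cref{lem:weyl}(b) we have $D_{U_0}(x)=rs-1$. So \eqref{eq:sum} gives $\sum_{t\geqslant1}D_{U_t}(x)=r-rs$.

Restrict the samplers of $U_1,\ldots,U_d$ to $\mathbb{R}^{m'}$ and give each of them weight $1$. Give weight $r/\ell$ to the sampler $x\mapsto\sqrt\ell\,x_j$ with uniform $j$. The latter is unbiased and has variance $\ell s-1$ at $x$. The normalized mixture is unbiased. Since $d=rq$, its variance at $x$ is
\begin{align}
\frac{(r-rs)+(r/\ell)(\ell s-1)}{d+r/\ell}=\frac{\ell-1}{\ell q+1}=\frac{2(m'-n)}{n(m'+2)}.
\end{align}
This is the optimal value, and the mixture uses at most $dr+\ell\leqslant(d+1)r$ matrices. The last claim follows from \Cref{thm:lower}, as $m'\geqslant2n$.\qed

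\subsection{Proof of \Cref{thm:dyadic}}

In this proof $p=2$. Call a list of isotropic subgroups $U_t$ \emph{balanced} if $\sum_t\pi_tD_{U_t}(x)$ is independent of the unit vector $x$ for some positive weights $\pi_t$. For powers of two $e<d$, let $L(d,e)$ be the least length of a nonempty balanced list of subgroups of order $d/e$, over all Weyl systems on $\mathbb{C}^d$. Mixing the samplers of \Cref{lem:weyl}(b) with weights $\pi_t$ gives conditions (i) and (ii) of \Cref{lem:optimal}. Hence
\begin{align}\label{eq:NL}
N(2d,2e)\leqslant L(d,e)\cdot d/e.
\end{align}

\subsubsection{Refinement.}
Let $\rho$ be a power of two with $2\leqslant\rho\leqslant|U|$. In a balanced list, $U$ can be replaced by $|U|-1$ subgroups of order $\rho$. To see this, identify $U$ with the additive group of a finite field and fix a subgroup $G$ of order $\rho$. The multiples $cG$ with $c\neq0$ cover each nonzero element exactly $\rho-1$ times. So $\sum_{c\neq0}D_{cG}=(\rho-1)D_U$.

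\subsubsection{Changing the Embedding Dimension.}
Let $q\geqslant2$ and $e$ be powers of two and let $k\geqslant2$. We claim that
\begin{align}\label{eq:step1}
L(q^k,e)\leqslant4q^{k+1}\qquad\text{if }q\leqslant e\leqslant q^2\text{ and }e<q^k.
\end{align}
Apply \Cref{lem:spread} with $k+1$ in place of $k$. We get an elliptic space $\tilde V$ whose quadric $\tilde S$ is partitioned by $q^{k+1}+1$ subspaces $U_t$ of order $q^k$. Choose a nonzero $h_1\in\tilde S$ and a vector $y$ with $B(h_1,y)=1$, and put $h_2=y-Q(y)h_1$. On $H=Kh_1+Kh_2$ we have $Q(ah_1+bh_2)=ab$. So $\tilde V=V\oplus H$, where $V$ is the $B$-orthogonal complement of $H$.

The sum in (E1) factors over this decomposition, and the factor from $H$ is $q$. Thus $V$ is an elliptic space with $d=q^k$, and its quadric is $S=\tilde S\cap V$.

Fix a subgroup $T\subseteq Kh_1$ of order $q^2/e$, and define
\begin{align}
U_t'=\{v\in V:\ v+\tau\in U_t\text{ for some }\tau\in T\}.
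\end{align}
Since $Q(v+\tau)=Q(v)$, these are subgroups contained in $S$, and hence isotropic. For $v\in S\setminus\{0\}$, each $v+\tau$ lies in exactly one $U_t$. Counting the pairs $(t,\tau)$ gives
\begin{align}
\sum_t|U_t\cap T|\cdot\mathbf{1}[v\in U_t']=|T|.
\end{align}
By \Cref{lem:quadric}, the list $(U_t')$ is balanced.

We next show that $q^k/e\leqslant|U_t'|\leqslant q^{k-1}$. The upper bound is \Cref{lem:quadric} at a joint eigenvector of $U_t'$. For the lower bound, suppose first that $h_1\notin U_t$. Then $U_t\cap T=\{0\}$, because $U_t$ is $K$-linear. So $|U_t'|=|U_t\cap(V+T)|$, which is at least $q^k/e$ because $V+T$ has index $e$ in $\tilde V$. If instead $h_1\in U_t$, then $U_t\subseteq h_1^\perp=V+Kh_1$. So $U_t'$ contains $U_t\cap V$, which has order $q^{k-1}\geqslant q^k/e$.

If $U_t$ projects onto all of $H$, we are in the first case and $|U_t'|=q^k/e$ exactly. Otherwise $U_t$ is orthogonal to one of the $q+1$ lines $Kh$ of $H$, and we call $t$ exceptional. For fixed $h\neq0$, let $\nu$ be the number of $t$ with $U_t\perp h$. Then
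\begin{align}
q^k\nu=\sum_t\sum_{u\in U_t}\psi(B(u,h))=q^{k+1}+\sum_{u\in\tilde S}\psi(B(u,h)).
\end{align}
Write the indicator of $\tilde S$ as $\frac1q\sum_{\lambda\in K}\psi(\lambda Q)$. The term $\lambda=0$ contributes nothing, so by \eqref{eq:gauss} in the appendix
\begin{align}
\sum_{u\in\tilde S}\psi(B(u,h))=-q^k\sum_{\lambda\in K^*}\psi(-Q(h)/\lambda)\leqslant q^k.
\end{align}
Thus $\nu\leqslant q+1$, and at most $(q+1)^2$ indices are exceptional. Refine their subgroups to order $q^k/e$. The resulting list has length at most $q^{k+1}+1+(q+1)^2q^{k-1}\leqslant4q^{k+1}$, which proves \eqref{eq:step1}.

\subsubsection{Changing the Data Dimension.}
We claim that, for powers of two,
\begin{align}\label{eq:step2}
L(d',e)\leqslant3L(d,e)\qquad\text{if }e<d'\leqslant d.
\end{align}
Take a shortest balanced list $(U_t)$ of subgroups of order $d/e$, and put $\rho=d'/e$. Let $T$ be a uniformly random isotropic subgroup of order $d/d'$, and let $X$ be one of its joint eigenspaces. Then $\dim X=d'$. In this step $\perp$ refers to $[\cdot,\cdot]$.

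The operators $W_v$ with $v\in T^\perp$ preserve $X$. Choosing one from each coset of $T$ gives a Weyl system on $X$ indexed by $T^\perp/T$. The other $W_v$ send $X$ to a different eigenspace. Hence, for $x\in X$, the function $\phi_x$ vanishes outside $T^\perp$ and is constant on cosets of $T$. It follows that the images $U_t'$ of $U_t\cap T^\perp$ in $T^\perp/T$ form a balanced list, with weights $\pi_t|U_t\cap T|$.

Let $c_t=|T\cap U_t^\perp|$. The pairing between $U_t$ and $T$ gives $|U_t\cap T^\perp|=|U_t|c_t/|T|=\rho c_t$. Also $|U_t\cap T|\leqslant c_t$, since $U_t$ is isotropic. Therefore
\begin{align}
\rho\leqslant|U_t'|\leqslant\rho c_t.
\end{align}
If $c_t=1$, keep $U_t'$. Otherwise refine it into at most $\rho c_t\leqslant2\rho(c_t-1)$ subgroups of order $\rho$. The symplectic group is transitive on nonzero vectors, so
\begin{align}
\mathbf{E}[c_t-1]=(|T|-1)\frac{|U_t^\perp|-1}{d^2-1}\leqslant\frac{|T|}{|U_t|}=\frac1\rho.
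\end{align}
Each $t$ thus contributes at most $3$ subgroups in expectation, which proves \eqref{eq:step2}.

\subsubsection{Choice of Parameters.}
Write $d=m/2=2^a$ and $e=n/2=2^b$, so that $k=\lfloor2a/b\rfloor\geqslant2$. Since $a/b<k\leqslant2a/b$, the integer $\beta=\lceil a/k\rceil$ satisfies $\beta\leqslant b\leqslant2\beta$. So $q=2^\beta$ satisfies $q\leqslant e\leqslant q^2$, $d\leqslant q^k$ and $q\leqslant2d^{1/k}$. By \eqref{eq:NL}, \eqref{eq:step1} and \eqref{eq:step2},
\begin{align}
N(m,n)\leqslant12q^{k+1}\cdot\frac de\leqslant12\cdot2^k\cdot d^{1/k}\cdot\frac{m^2}{n}.
\end{align}
From $k+1>2a/b$ we get $d^{1/k}\leqslant e^{(k+1)/(2k)}\leqslant n^{3/4}$. If $n\geqslant m^c$, then $k=O(1/c)$. If $m/n$ is bounded, then $k=2$ for all large $m$. Both special cases follow.\qed

\subsection{Proof of \Cref{prop:hurwitz}}

Let $P_j$ range over the projectors onto all the blocks, and put $G_j=rP_j-I$. By \Cref{lem:optimal} the variance equals $\sigma_*^2$ at every unit vector. This means that
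\begin{align}\label{eq:sos}
\sum_j(x^TG_jx)^2=r(r-1)\|x\|^4\qquad\text{for all }x.
\end{align}
Let $P_1,\ldots,P_r$ form the first decomposition. Its terms add up to $r^2\sum_{j\leqslant r}\|P_jx\|^4-r\|x\|^4$. For $y$ in the range of $P_1$, this is already the whole right-hand side. Hence $y^TG_jy=0$ for all $j>r$.

Now put $x=y+z$ with $P_1z=0$, and compare the terms of \eqref{eq:sos} that are quadratic in both $y$ and $z$. We obtain
\begin{align}
4\sum_{j>r}(y^TG_jz)^2=2r^2\|y\|^2\|z\|^2.
\end{align}
This formula has $mr/2$ squares, with $y$ and $z$ in spaces of dimensions $n$ and $m-n\geqslant m/2$. For $y,z\in\mathbb{R}^m$, cut $y$ into $r$ pieces and $z$ into two, and apply the formula to each pair. The total is $mr^2=m^3/n^2$ squares.\qed

\begin{thebibliography}{99}
\bibitem{AMS} Alon, N., Matias, Y., Szegedy, M.: The space complexity of approximating the frequency moments. J. Comput. Syst. Sci. 58 (1999)
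\bibitem{Ba} Bachoc, C.: Designs, groups and lattices. J. Th\'eor. Nombres Bordeaux 17 (2005)
\bibitem{BBC} Bachoc, C., Bannai, E., Coulangeon, R.: Codes and designs in Grassmannian spaces. Discrete Math. 277 (2004)
\bibitem{BE} Bachoc, C., Ehler, M.: Tight $p$-fusion frames. Appl. Comput. Harmon. Anal. 35 (2013), arXiv:1201.1798
\bibitem{CCKS} Calderbank, A.R., Cameron, P.J., Kantor, W.M., Seidel, J.J.: $\mathbb{Z}_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. Proc. London Math. Soc. 75 (1997)
\bibitem{CHRSS} Calderbank, A.R., Hardin, R.H., Rains, E.M., Shor, P.W., Sloane, N.J.A.: A group-theoretic framework for the construction of packings in Grassmannian spaces. J. Algebraic Combin. 9 (1999)
\bibitem{Dy} Dye, R.H.: Partitions and their stabilizers for line complexes and quadrics. Ann. Mat. Pura Appl. 114 (1977)
\bibitem{GNW} Gross, D., Nezami, S., Walter, M.: Schur--Weyl duality for the Clifford group with applications. Commun. Math. Phys. 385 (2021)
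\bibitem{Ho} Hoggar, S.G.: $t$-designs in projective spaces. European J. Combin. 3 (1982)
\bibitem{Hr} Hrube\v{s}, P.: A subquadratic upper bound on sum-of-squares composition formulas. In: CCC (2024)
\bibitem{JL} Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26 (1984)
\bibitem{KMN} Kane, D., Meka, R., Nelson, J.: Almost optimal explicit Johnson--Lindenstrauss families. In: RANDOM (2011)
\bibitem{Ka} Kantor, W.M.: Quaternionic line-sets and quaternionic Kerdock codes. Linear Algebra Appl. 226--228 (1995)
\bibitem{KR} Klappenecker, A., R\"otteler, M.: Mutually unbiased bases are complex projective 2-designs. In: ISIT (2005)
\bibitem{Mi} Misawa, R.: Constructing spherical designs using tight $t$-fusion frames. arXiv:2601.17294 (2026)
\bibitem{ST} Shult, E.E., Thas, J.A.: $m$-systems of polar spaces. J. Combin. Theory Ser. A 68 (1994)
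\bibitem{Sk} Skorski, M.: Random projections with optimal accuracy. arXiv:2101.00029 (2021)
\bibitem{WF} Wootters, W.K., Fields, B.D.: Optimal state-determination by mutually unbiased measurements. Ann. Physics 191 (1989)
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of \Cref{lem:optimal}}

The averaging step follows~\cite{Sk}, and the use of the Laplacian follows~\cite{BE}. Put $M=A^TA$, $s=\tr M/m$ and $\kappa=\frac{m(n+2)}{n(m+2)}$. For $X$ uniform on the unit sphere,
\begin{align}
\mathbf{E}_X\|AX\|^2=s,\qquad\mathbf{E}_X\|AX\|^4=\frac{(\tr M)^2+2\tr M^2}{m(m+2)}\geqslant\kappa s^2.
\end{align}
The inequality uses $\operatorname{rank}M\leqslant n$. It is tight exactly when $M$ is a multiple of a projector of rank $n$. So the spherical average of $\mathbf{E}[E(x)^2]$ is at least $\mathbf{E}[\kappa s^2-2s+1]$.

For an unbiased sampler $\mathbf{E}s=1$. The last expression is then at least $\kappa-1=\sigma_*^2$, with equality exactly when $s\equiv1$. In general it is at least $1-1/\kappa=\mu_*$, with equality exactly when $s\equiv1/\kappa$. In both cases an optimal sampler must satisfy (i). Moreover, the continuous function $\mathbf{E}[E(x)^2]$ must be constant on the sphere, since its maximum equals its average.

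In the unbiased case (ii) follows at once. In the MSE case we have the polynomial identity $\mathbf{E}(\alpha\|Px\|^2-\|x\|^2)^2=\mu_*\|x\|^4$. Apply the Laplacian, using
\begin{align}
\begin{split}
\Delta\|Px\|^4&=4(n+2)\|Px\|^2,\\
\Delta\big(\|x\|^2\|Px\|^2\big)&=2n\|x\|^2+(2m+8)\|Px\|^2.
\end{split}
\end{align}
The coefficient of $\mathbf{E}\|Px\|^2$ is $4(n+2)\alpha^2-2(2m+8)\alpha=-8\alpha\neq0$, and all other terms are multiples of $\|x\|^2$. So $\mathbf{E}\|Px\|^2$ is constant on the sphere, and (ii) follows.

Conversely, assume (i) and (ii). Applying $\Delta$ to (ii), written as a homogeneous identity, shows that $\mathbf{E}\|Px\|^2$ is constant on the sphere. The constant is the spherical average $n/m$, which gives unbiasedness for $\alpha=m/n$. Then $\mathbf{E}[E(x)^2]$ is constant too. It equals its average, which is $\sigma_*^2$ or $\mu_*$ according to $\alpha$.\qed

\subsection{Proof of \Cref{lem:weyl}}

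For $v\neq0$, conjugation by a suitable $W_u$ multiplies $W_v$ by a scalar other than $1$. So $\tr W_v=0$, and the $d^2$ matrices $W_v/\sqrt d$ form an orthonormal basis.

(a) Expand $xx^*=\frac1d\sum_u\overline{x^*W_ux}\;W_u$. Since $W_vW_uW_v^*=\zeta^{[v,u]}W_u$,
\begin{align}
\phi_x(v)=x^*W_v(xx^*)W_v^*x=\frac1d\sum_u\zeta^{[v,u]}\phi_x(u).
\end{align}
Taking $v=0$ gives the second claim.

(b) Choose an $\F_p$-basis of $U$, and rescale each of its operators so that the $p$-th power is $I$. These operators commute. Their products give a unitary representation $u\mapsto\tilde W_u$ of $U$, with $\tilde W_u$ a unimodular multiple of $W_u$. The projector for a character $\xi$ of $U$ is $P_\xi=\frac1r\sum_{u\in U}\overline{\xi(u)}\,\tilde W_u$, and its trace is $d/r$.

These $r$ projectors sum to $I$, so $r\|P_\xi x\|^2$ has mean $1$ for uniform $\xi$. By Parseval's identity its second moment is
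\begin{align}
\frac1r\sum_\xi\Big|\sum_{u\in U}\overline{\xi(u)}\;x^*\tilde W_ux\Big|^2=\sum_{u\in U}\phi_x(u)=1+D_U(x).
\end{align}
So its variance is $D_U(x)$.\qed

\subsection{Proof of \Cref{lem:quadric}}

For $\lambda\in K^*$ and $y\in V$ we have $\lambda Q(v)+B(v,y)=\lambda Q(v+y/\lambda)-Q(y)/\lambda$. Hence (E1) gives
\begin{align}\label{eq:gauss}
\sum_{v\in V}\psi\big(\lambda Q(v)+B(v,y)\big)=-d\,\psi(-Q(y)/\lambda).
\end{align}
Define $\Sigma_\lambda=\sum_v\psi(\lambda Q(v))\phi_x(v)$. For $\lambda\neq0$, use \Cref{lem:weyl}(a), then \eqref{eq:gauss} with $y=Ju$, and then (E2):
\begin{align}
\begin{split}
\Sigma_\lambda&=\frac1d\sum_u\phi_x(u)\sum_v\psi\big(\lambda Q(v)+B(v,Ju)\big)\\
&=-\sum_u\phi_x(u)\,\psi(-\gamma Q(u)/\lambda)=-\Sigma_{-\gamma/\lambda}.
\end{split}
\end{align}
The map $\lambda\mapsto-\gamma/\lambda$ permutes $K^*$. So $\sum_{\lambda\neq0}\Sigma_\lambda$ equals its own negative, and vanishes. Since $\Sigma_0=d$, we conclude that
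\begin{align}
\sum_{v\in S}\phi_x(v)=\frac1q\sum_{\lambda\in K}\Sigma_\lambda=\frac dq,
\end{align}
which is the claim.\qed

\subsection{Proof of \Cref{lem:spread}}

Write $\bar v=v^d$. Then $Q(v)=\Tr_{F/K}(v\bar v)$, and its polar form $B(u,v)=\Tr_{V/K}(u\bar v)$ is nondegenerate. The norm $v\mapsto v\bar v$ takes each value in $F^*$ exactly $d+1$ times. Therefore, for $\lambda\in K^*$,
\begin{align}
\sum_v\psi(\lambda Q(v))=1-(d+1)=-d,\qquad|S|-1=(d+1)(d/q-1).
\end{align}
The first equality is (E1). By the second, any partition of $S$ into subspaces of order $d/q$ has $d+1$ parts. Also, $B$ vanishes on every subspace contained in $S$. So such a subspace is isotropic as soon as it is $J$-invariant.

\emph{Even $q$.} Take $J=I$. The lines $Fv$ partition $V$. For $v\neq0$ write $v\bar v=c^2$ with $c\in F^*$, which is possible in characteristic two. For $a\in F$ we then have $Q(av)=\Tr_{F/K}(ac)^2$. So $S\cap Fv$ is a $K$-hyperplane of $Fv$, of order $d/q$. These hyperplanes are the $U_t$.

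\emph{Odd $q$ and $k=3$.} The field $V$ contains $\F_{q^2}$, and $\bar a=a^q$ for $a\in\F_{q^2}$. Hence $Q(av)=a^{q+1}Q(v)$, with $a^{q+1}\in K$. Let $J$ be multiplication by a nonzero $\iota\in\F_{q^2}$ with $\iota^q=-\iota$. Then $B(v,Jv)=\Tr_{F/K}((\iota+\bar\iota)v\bar v)=0$, so (E2) holds with $\gamma=\iota^{q+1}$. The set $S$ is a union of lines $\F_{q^2}v$. They are $J$-invariant, have order $q^2=d/q$, and meet pairwise in $0$. These lines are the $U_t$.\qed

\end{document}
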